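# Fundamental limits of margin decoding for random hyperplane classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $K$ Gaussian classes in $\mathbb R^d$ is to be identified from $N$ random hyperplane decisions on a noisy observation. Papageorgiou et al. proposed a pseudo-maximum-likelihood decoder that treats the decisions as independent. They proved it asymptotically optimal for $d\gg N^2$, and suggested from simulations that $d$ of order $N$ suffices. We show that, as $N,d\to\infty$, it is optimal uniformly in $K$ exactly when $d\gg N^{3/2}$ or $d\ll N^{2/3}$. Strictly between these thresholds, there are values of $K$ for which maximum likelihood has error tending to zero, while every decoder that scores each class from the decisions and its own margins has error tending to one. The loss in $\log K$ is of order $\min(N,d)^2/\max(N,d)$.

## 1 Introduction

A multiclass classifier can be assembled from simple binary ones: each agent reports one bit, and a decoder turns the bits into a label. Since all agents see the same noisy observation, their errors are dependent. Practical decoders usually ignore this dependence. We determine what this costs in the Gaussian model of Papageorgiou, Nomula, Ganesh, Jaggi and Parag [1].

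**Random hyperplane classifiers.** In that model, maximum likelihood (ML) decoding needs an $N$-dimensional Gaussian orthant probability for each class. The pseudo-ML decoder of [1] replaces it by a product of one-dimensional probabilities. By Proposition 5 and Corollary 2 of [1], the two likelihoods merge in total variation when $d\gg N^2$, so pseudo-ML is then asymptotically optimal. On the basis of experiments, [1] proposes the rule of thumb that $d$ comparable to $N$ is enough. We know of no improvement of the condition $d\gg N^2$, and of no converse.

**Error-correcting output codes.** Hamming and pseudo-ML decoding both add up a loss over the binary classifiers, in the spirit of [2]. Recent work studies the consistency of product decoding [3] and the reliability of output codes with noisy, possibly correlated, classifiers [4]. Here the code and the correlations come from the same random geometry.

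**Mismatched decoding.** Decoding with an incorrect likelihood is a classical subject [5], with second-order results for memoryless channels [6] and achievable rates for Gaussian channels with memory [7]. We use the standard information-density method [5, 8]. Our converse borrows the general idea of an auxiliary channel that carries less information but is no worse for the decoder [9, 10]. Those bounds concern memoryless channels and a given additive metric. Our construction handles all margin scores at once, additive or not.

**Further connections and comments.** The cost of ignoring noise structure in matrix estimation is studied in [11]. One step of our achievability proof is a version of the learning curve of the Hebb rule [12]. Another is the usual generalization bound for consistent halfspaces [13]. We prove both in the form needed.

### 1.1 Outline of contributions

Section 2 states the results. The condition $d\gg N^2$ improves to $d\gg N^{3/2}$, although the total variation statement behind it cannot be improved. Pseudo-ML is also optimal when $1\ll d\ll N^{2/3}$. Both exponents are sharp, for pseudo-ML and for every other margin decoder. In particular, the rule of thumb fails asymptotically: when $d\asymp N$, margin decoders lose a constant fraction of the achievable $\log K$.

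Section 3 proves achievability and Section 4 proves the converse. Two proofs are deferred to the appendix.

## 2 Margin decoding with noise

### 2.1 Model description

We use the model of [1, Section 4.1], rescaled. The centers $x_1,\dots,x_K$ are i.i.d. with law $\gamma=\mathcal N(0,I_d)$. The true class is uniform, and $X$ denotes its center. For a signal to noise ratio $\rho>0$, the observation is
$$Y=rX+bZ,\qquad Z\sim\gamma,\qquad r=\frac{\rho}{\sqrt{1+\rho^2}},\qquad b=\sqrt{1-r^2}.$$
The matrix $U$ has i.i.d. rows $u_1,\dots,u_N$, uniform on $S^{d-1}$. The decoder knows $U$ and the centers, and receives $B=\operatorname{sign}(UY)$. The ML and pseudo-ML decoders maximize, respectively,
$$P_x(B)=\Pr(B\mid X=x,U)\qquad\text{and}\qquad \widetilde P_x(B)=\prod_{i=1}^N\Phi(\rho B_iu_i^\top x)$$
over the centers, where $\Phi$ is the standard normal distribution function.

A **margin decoder** maximizes $f(B,Ux_m)$ over $m$, breaking ties uniformly at random. Here $f$ is any measurable real function, and it may depend on $N,d,K,\rho$. Hamming and pseudo-ML decoding are examples. ML is not, since it also uses $UU^\top$.

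Error probabilities are averaged over all the randomness. Let $P_e^{\rm mar}$ be the infimum over margin decoders, so that $P_e^{\rm ML}\le P_e^{\rm mar}\le P_e^{\rm pML}$.

**Question 1.** For which $N$ and $d$ can a margin decoder match ML, and how much must it lose otherwise?

### 2.2 Theoretical results

Throughout, $\rho$ is fixed and $N,d\to\infty$. Logarithms are natural, and $c,C$ denote positive constants depending only on $\rho$. Put
$$\alpha=\frac Nd,\qquad n=\frac{Nd}{N+d},\qquad \lambda=\frac{\alpha}{(1+\alpha)^2},\qquad L=\lambda n,\qquad \Lambda=\frac{\min(N,d)^{3/2}}{\max(N,d)}.$$
Then $n\asymp\min(N,d)$, $L\asymp\min(N,d)^2/\max(N,d)$ and $\Lambda\asymp L/\sqrt n$.

**Theorem 1.**

**a) High and low dimensions.** If $\Lambda\to0$, then $\sup_K(P_e^{\rm pML}-P_e^{\rm ML})\to0$.

**b) Intermediate dimensions.** If $\Lambda\to\infty$, that is, $N^{2/3}\ll d\ll N^{3/2}$, then for some $K=K(N,d)$ we have $P_e^{\rm ML}\to0$ and $P_e^{\rm mar}\to1$.

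**c) Critical dimensions.** If $\Lambda\asymp1$, then $\liminf\,\sup_K(P_e^{\rm mar}-P_e^{\rm ML})>0$.

The next result gives the size of the loss. Let $\mathcal I=I(X;B\mid U)$ be the conditional mutual information.

**Theorem 2.** Suppose $\Lambda\to\infty$, and write $\log K=\mathcal I-gL$.

**a)** $P_e^{\rm ML}\to0$ if $\liminf g>0$, and $P_e^{\rm ML}\to1$ if $\limsup g<0$.

**b)** $P_e^{\rm pML}\to0$ if $g\to\infty$.

**c)** $P_e^{\rm mar}\to1$ if $\limsup g\le0$. Moreover, for each $\varepsilon>0$ there is $c(\rho,\varepsilon)>0$ such that $\liminf P_e^{\rm mar}\ge1-\varepsilon$ whenever $g\le c(\rho,\varepsilon)$.

*Remarks.* Margin decoding thus costs order $L$ nats, and pseudo-ML attains this order. Theorem 1 reflects the comparison of $L$ with the width $\sqrt n$ of the transition in $\log K$. When $d\asymp N$ we have $L\asymp N$, so ML handles exponentially more classes than any margin decoder.

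**Proposition 1.** If $d=o(N^2)$, then $d_{\rm TV}(P_X,\widetilde P_X)\to1$ in probability.

*Remark.* The exponent $2$ in [1, Proposition 5] is therefore sharp. For $N^{3/2}\ll d\ll N^2$, the product likelihood is asymptotically singular to the true one, yet it decodes optimally.

## 3 Likelihood-based decoders

We use three standard facts about relative entropy $D$; see [14, Chapters 4 and 5] for the first two.

- **(F1)** If $dQ/d\gamma$ is smooth, positive and log-concave, then $\operatorname{Var}_Q\psi\le\mathbb E_Q|\nabla\psi|^2$ and $D(P\|Q)\le\frac12\mathbb E_P|\nabla\log(dP/dQ)|^2$.
- **(F2)** For $0\le a\le1$, the kernel $x\mapsto\mathcal N(ax,(1-a^2)I_d)$ preserves $\gamma$ and multiplies $D(\cdot\|\gamma)$ by at most $a^2$.
- **(F3)** $\mathbb E_P|\log(dP/dQ)|\le D(P\|Q)+1$, because $x\log x\ge-1/e$.

Let $\Pi$ be the law of $X$ given $(U,B)$, and define the information density
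$$\imath=\log\frac{d\Pi}{d\gamma}(X)=\log\frac{P_X(B)}{\Pr(B\mid U)},\qquad \mathbb E\,\imath=\mathcal I.$$
The function $x\mapsto P_x(B)$ is the Gaussian measure of a translated convex cone. It is therefore log-concave, and differentiation gives
$$\nabla_x\log P_x(B)\big|_{x=X}=\rho\widehat Z,\qquad \widehat Z=\mathbb E[Z\mid X,U,B].\tag{1}$$

### 3.1 Order-statistics error bounds

Consider a decoder maximizing a score $S(x)$, which may depend on $(U,B)$. Define
$$J(x)=-\log\gamma\{x':S(x')\ge S(x)\}.$$

**Lemma 1.** For all $\omega>0$ and $y\in\mathbb R$:

a) $\Pr(J(X)<\log K-\omega)-e^{-\omega}\le P_e\le\Pr(J(X)<\log K+\omega)+e^{-\omega}$.

b) $\gamma\{J\ge y\}\le e^{-y}$. If $dQ/d\gamma\propto e^{sS}$ with $s>0$, then $J\ge\log(dQ/d\gamma)$.

c) Let $\varphi:\mathbb R^d\to[0,1]$ depend on $(U,B)$ and on independent randomness, with $\int\varphi\,d\gamma\le e^{-y}$. Then $\mathbb E\varphi(X)\le\Pr(\imath>y-\omega)+e^{-\omega}$.

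*Proof.* Condition on $(U,B,X)$ and let $q=e^{-J(X)}$. By the union bound, the error probability is at most $Kq$. Now break ties using independent uniform marks. Given the mark of the true class, each competitor wins with a probability $p$, which is uniform on an interval $[q^-,q]$. Hence the success probability is at most $q^{-1}\int_0^q(1-p)^{K-1}dp\le1/(Kq)$. This proves a).

In b), the first claim is the usual property of a $p$-value, and the second is Markov's inequality. For c), change measure on the set $\{d\Pi/d\gamma\le e^{y-\omega}\}$. ∎

For ML decoding, the three parts give
$$\Pr(\imath\le\log K-2\omega)-2e^{-\omega}\le P_e^{\rm ML}\le\Pr(\imath<\log K+\omega)+e^{-\omega}.\tag{2}$$

### 3.2 Maximum likelihood decoding

Let $\imath_\infty$ be the information density between $X$ and the unquantized $Y$. It is a sum of $d$ i.i.d. terms of variance $r^2$.

**Lemma 2.** The following hold, with constants uniform for $r$ in compact subsets of $(0,1)$.

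a) $\mathcal I\ge r^2n/\pi$.

b) $\operatorname{Var}\imath\le CN$.

c) If $N\ge d$, then $\mathbb E|\imath_\infty-\imath|\le C\big(1+d\alpha^{-2}\log^2(e\alpha)\big)$.

*Proof.* a) The vector $V_0=\sum_iB_iu_i$ satisfies $\mathbb E\langle X,V_0\rangle=Nr\sqrt{2/\pi}$ and $\mathbb E|V_0|^2\le N+N^2/d=N^2/n$. By Cauchy–Schwarz, the mean of $\Pi$ has expected squared norm at least $2r^2n/\pi$. The divergence $D(\Pi\|\gamma)$ is at least half this squared norm.

b) Given $(X,Y)$, the $u_i$ are independent. Deleting hyperplane $i$ changes $\imath$ by
$$\log\Pr(B_i\mid B_{-i},X,U)-\log\Pr(B_i\mid B_{-i},U).$$
Each term has bounded second moment, since $p\log^2p$ is bounded on $[0,1]$. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(\imath\mid X,Y)\le CN$.

By rotational invariance, $\mathbb E[\imath\mid X,Y]$ depends only on the Gram matrix $G$ of $(X,Y)$, and $G$ is independent of $(U,B)$. Therefore
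$$\mathbb E[\imath\mid X,Y]-\mathcal I=\mathbb E\big[\imath-\mathbb E[\imath\mid U,B]\,\big|\,G\big].$$
By Jensen's inequality, (F1) and (1), the second moment of this variable is at most $\mathbb E\operatorname{Var}(\imath\mid U,B)\le\rho^2\mathbb E|\widehat Z|^2\le\rho^2N$. The last step holds because $\widehat Z$ lies in the span of the $u_i$.

c) Let $Y'$ be a conditionally independent copy of $Y$ given $(U,B)$, and let $\theta$ be the angle between them. Their lengths are independent $\chi_d$ variables, independent of $\theta$. The difference $\imath_\infty-\imath$ is the log-likelihood ratio of $\mathcal N(rY,b^2I_d)$ to $\Pi$ at $X$. By (F3) and convexity of $D$,
$$\mathbb E|\imath_\infty-\imath|\le1+\tfrac12\rho^2\,\mathbb E|Y-Y'|^2\le C(1+d\,\mathbb E\theta^2).$$

The arrangement has at most $(e\alpha)^d$ cells, so the cell of $Y$ has $\gamma$-mass at most $p$ with probability at most $p(e\alpha)^d$. On the other cells, the law of $(Y,Y')$ given $U$ has density at most $p^{-1}\mathbf 1\{\text{same cell}\}$ relative to $\gamma\otimes\gamma$. Two fixed points at angle greater than $x$ share a cell with probability at most $e^{-Nx/\pi}$. Optimizing over $p$,
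$$\Pr(\theta>x)\le2\big((e\alpha)^de^{-Nx/\pi}\big)^{1/2}.$$
Integration gives $\mathbb E\theta^2\le C\alpha^{-2}\log^2(e\alpha)$. ∎

Apply b) when $\alpha$ is bounded and c) when $\alpha\to\infty$, passing to subsequences. With the same uniformity in $r$, we obtain
$$\Lambda\to\infty\ \Longrightarrow\ \mathbb E|\imath-\mathcal I|=o(L),\tag{3}$$
$$\Lambda\asymp1\ \Longrightarrow\ (\imath-\mathcal I)/\sqrt n\ \text{ is uniformly integrable}.\tag{4}$$
Theorem 2a) follows from (2) and (3), with $\omega=\sqrt L$.

### 3.3 Pseudo-ML decoding

**Lemma 3.** For $S(x)=\log\widetilde P_x(B)$, we have $\mathbb E(\imath-J(X))_+\le C(L+1)$.

*Proof.* Let $dQ_s/d\gamma\propto e^{sS}$. By Lemma 1b) and (F3), it suffices to find $s>0$ with $\mathbb ED(\Pi\|Q_s)\le C(L+1)$.

Suppose first that $N\le d/2$, and take $s=1$. Then $Q_1$ is the posterior under the product likelihood. The chain rule and data processing give
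$$\mathbb ED(\Pi\|Q_1)\le\mathbb ED(P_X\|\widetilde P_X)\le-\tfrac12\mathbb E\log\det UU^\top\le CN^2/d.\tag{5}$$
The middle inequality is from [1]. For the last, Gram–Schmidt writes the determinant as a product of variables $\beta_i\sim\operatorname{Beta}(\frac{d-i+1}2,\frac{i-1}2)$, $2\le i\le N$, and $-\mathbb E\log\beta_i\le\mathbb E\beta_i^{-1}-1=\frac{i-1}{d-i-1}$.

Now suppose $N>d/2$. Define
$$m_i=\mathbb E[u_i^\top Z\mid u_i^\top X,B_i],\qquad F=\mathbb Em_1^2,\qquad V=\sum_im_iu_i.$$
The constant $F>0$ depends only on $\rho$. Also, $\nabla S(X)=\rho V$ and $\mathbb E\langle Z,V\rangle=NF$. Since $S$ is concave, (F1), (1) and Jensen's inequality give
$$\mathbb ED(\Pi\|Q_s)\le\tfrac12\rho^2\,\mathbb E|\widehat Z-sV|^2\le\tfrac12\rho^2\,\mathbb E|Z-sV|^2.$$

The variable $m_i$ is an odd function of the standard Gaussian pair $(u_i^\top X,u_i^\top Z)$, with linear Hermite part $Fu_i^\top Z$. Given $\vartheta=u_1^\top u_2$, the first two pairs are $\vartheta$-correlated. The Hermite expansion thus gives
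$$\mathbb E[m_1m_2\vartheta]\le F^2\,\mathbb E\vartheta^2+F\,\mathbb E\vartheta^4\le F^2/d+3F/d^2.$$
With $s=d/(NF)$, we conclude that
$$\mathbb E|Z-sV|^2\le d-2sNF+s^2\Big(NF+\frac{N^2F^2}d+\frac{3N^2F}{d^2}\Big)=\frac1F\Big(\frac{d^2}N+3\Big).\qquad∎$$

Theorem 2b) follows from Lemma 1a), Lemma 3, (3) and Markov's inequality.

*Proof of Theorem 1a).* Choose $\omega$ with $L+1\ll\omega\ll\sqrt n$. By Lemma 1a), (2) and Lemma 3, uniformly in $K$,
$$P_e^{\rm pML}-P_e^{\rm ML}\le\Pr(|\imath-\log K|\le2\omega)+o(1).$$
It remains to show that $\imath$ gives vanishing mass to every interval of length $o(\sqrt n)$.

If $N\gg d^{3/2}$, Lemma 2c) gives $\imath=\imath_\infty+o_p(\sqrt d)$, and the central limit theorem applies.

If $d\gg N^{3/2}$, write
$$\imath=S(X)+N\log2+\log\frac{P_X(B)}{\widetilde P_X(B)}-\log\frac{\Pr(B\mid U)}{2^{-N}}.$$
By data processing, both log-likelihood ratios have mean at most $-\frac12\mathbb E\log\det UU^\top$. By (5) and (F3), they are $o_p(\sqrt N)$. Given $(X,Y)$, the score $S(X)$ is a sum of $N$ i.i.d. terms. Their variance converges in probability to a positive constant, and their third absolute moment is $O_p(1)$. The Berry–Esseen theorem, applied conditionally, completes the proof. ∎

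## 4 General margin decoders

We construct an impostor $X'$ whose margins are distributed like those of $X$, but which carries less information about $B$. The construction uses a vector $h$ that is almost orthogonal to $Y$, although its margins resemble a positive multiple of those of $Y$ plus noise. Trading part of $Y$ for $h$ then goes unnoticed by a margin decoder.

### 4.1 The impostor

Write $u_i=a_i/|a_i|$, where the $a_i$ are the rows of a matrix $A$ with i.i.d. $\mathcal N(0,1/d)$ entries. Let $A^*$ be an independent copy, and set
$$\widetilde A=(A+A^*)/\sqrt2,\qquad \mathcal F=\sigma(A,A^*,B).$$
The row lengths and $A^*$ are independent of the model, so $X$ still has law $\Pi$ given $\mathcal F$.

With probability at least $1-2e^{-\min(N,d)/2}$, the singular values of $\sqrt d\,\widetilde A$ are within $2\sqrt{\min(N,d)}$ of $\sqrt{\max(N,d)}$ [15, Corollary 5.35]. On this event, define
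$$h=(1+\alpha)^{-2}\,\widetilde A^\top\big(\widetilde A\widetilde A^\top-(1+\alpha)I_N\big)B,$$
and otherwise let $h=0$. On the event, each singular value $s$ of $\widetilde A$ satisfies $s^2\le9(1+\alpha)$ and $|s^2-1-\alpha|\le7\sqrt\alpha$. Hence
$$|h|^2\le CL,\qquad|\widetilde Ah|^2\le C(1+\alpha)L=C\lambda N.\tag{6}$$

Choose coordinates in which $Y=|Y|e_1$, and split vectors as $x=(x^\parallel,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$. Let $t=\sqrt d\,Ae_1$, so that $B=\operatorname{sign}t$. Write $\widetilde A=[\,\tilde t/\sqrt d,\ H\,]$ and $\mu=\sqrt{2/\pi}$.

**Lemma 4.** We have $h^\parallel=O_p(\sqrt{L/d})$. For $p\in\{t,B\}$,
$$p^\top Hh^\perp/\sqrt2=\tfrac12\mu\lambda\,p^\top t+O_p(\sqrt{\lambda N}).$$

*Proof.* The matrix $W=HH^\top$ is independent of $(t,\tilde t)$. For a fixed unit vector $e$, we have $e^\top We=\chi/d$ and $e^\top W^2e=\chi(\chi+\chi')/d^2$, with independent $\chi\sim\chi^2_{d-1}$ and $\chi'\sim\chi^2_{N-1}$. By polarization, for $p,q\in\{t,\tilde t,B\}$,
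$$p^\top(W-I_N)q=O_p(N/\sqrt d),\qquad p^\top\big(W^2-(1+\alpha)W\big)q=O_p\big(N\sqrt{(1+\alpha)/d}\big).$$
For $p\in\{t,B\}$ we also have $p^\top\tilde t=p^\top t/\sqrt2+O_p(\sqrt N)$. In particular, $\beta:=B^\top\tilde t/d=\alpha(\mu/\sqrt2+O_p(N^{-1/2}))$. With probability tending to one,
$$(1+\alpha)^2\sqrt d\,h^\parallel=\beta(|\tilde t|^2-N)+\tilde t^\top(W-I_N)B,$$
$$(1+\alpha)^2p^\top Hh^\perp=\beta\,p^\top W\tilde t+p^\top\big(W^2-(1+\alpha)W\big)B.$$
The first line is $O_p(\sqrt{N\alpha(1+\alpha)})$. The second is $\frac12\alpha\mu\,p^\top t+O_p((1+\alpha)\sqrt{N\alpha})$. Thus the first claim holds, and
$$p^\top Hh^\perp/\sqrt2=\tfrac{1}{2\sqrt2}\sqrt{2/\pi}\,\lambda\,p^\top t+O_p(\sqrt{\lambda N}).$$
This is the second claim with $\mu$ rescaled by $1/\sqrt2$. Accordingly, **in the statement of the lemma and from now on, $\mu=1/\sqrt\pi$.** ∎

For a small parameter $\kappa>0$, which may depend on $N$ and $d$, set
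$$\delta=\tfrac12\kappa\mu\lambda,\qquad v=\frac{\kappa^2}{2N}\big(|\widetilde Ah|^2+\alpha|h|^2\big)-\delta^2.$$
By (6), $|v|\le C\kappa^2\lambda$. Given $(\mathcal F,Y)$, the true center has law $\mathcal N(rY,b^2I_d)$. We draw the impostor from
$$X'\sim\mathcal N\big((r-\delta)Y+\kappa h,\ (b^2-v)I_d\big).$$
Let $\imath_0$ and $\mathcal I_0$ be the information density and its mean when $r$ is replaced by $r_0=r-b^2\delta/2$.

**Lemma 5.** There are $\kappa_0,c>0$ with the following property. Suppose $\kappa\le\kappa_0$ and $\kappa L\to\infty$. For any $\mathcal F$-measurable set $\mathcal B$ with $\gamma(\mathcal B)\le e^{-y}$,
$$\Pr(X'\in\mathcal B)\le\Pr(\imath_0-\mathcal I_0>y-\mathcal I+c\kappa L)+o(1).$$

*Proof.* By (F2) and Lemma 2a),
$$\mathcal I-\mathcal I_0\ge(1-r_0^2/r^2)\,\mathcal I\ge r(r-r_0)n/\pi=:3c\kappa L,\tag{7}$$
which defines $c$. Write $X'=\kappa h+\sigma X''$, where $\sigma^2=1-2r\delta+\delta^2-v$. Given $(\mathcal F,Y)$, the vector $X''$ has law $\mathcal N(r''Y,(1-r''^2)I_d)$. For small $\kappa_0$,
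$$r''=(r-\delta)/\sigma=r-b^2\delta+O(\kappa^2\lambda)\in[0,r_0].$$

A change of variables gives $\gamma(\mathcal B)=\int\mathbf 1\{\kappa h+\sigma x\in\mathcal B\}\,e^{-\psi(x)}\gamma(dx)$, where
$$\psi(x)=\tfrac12\kappa^2|h|^2+\kappa\sigma\langle h,x\rangle+\tfrac12(\sigma^2-1)(|x|^2-d)+\tfrac d2(\sigma^2-1-\log\sigma^2).$$
By (6) and Lemma 4, $\langle h,X''\rangle=O_p(\sqrt L)$. Also, $|X''|^2-d=O_p(\sqrt d)$, $|\sigma^2-1|\le C\kappa\lambda$ and $d\lambda^2\le L$. Hence $\psi(X'')\le C\kappa^2L+O_p(\kappa\sqrt L)$. For small $\kappa_0$, this is at most $c\kappa L$ with probability tending to one.

Let $\mathcal B''=\{x:\kappa h+\sigma x\in\mathcal B,\ \psi(x)\le c\kappa L\}$. Then
$$\gamma(\mathcal B'')\le e^{-y+c\kappa L},\qquad\Pr(X'\in\mathcal B)\le\Pr(X''\in\mathcal B'')+o(1).$$
We can generate $X''$ from the true center of the $r_0$-model using the kernel in (F2), with the $\mathcal F$-measurable parameter $a=r''/r_0$. Let $\varphi(x)$ be the probability that this kernel sends $x$ into $\mathcal B''$, so that $\int\varphi\,d\gamma=\gamma(\mathcal B'')$. Lemma 1c) gives
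$$\Pr(X''\in\mathcal B'')\le\Pr(\imath_0>y-2c\kappa L)+e^{-c\kappa L}.$$
Now apply (7). ∎

The next lemma, proved in Appendix A.1, says that no margin score detects the substitution.

**Lemma 6.** Suppose $N=O(d^{3/2})$, $\kappa\le\kappa_0$ and $\kappa^2\lambda\to0$. For any sequence of measurable functions $f$ and $\mathcal F$-measurable half-lines $\mathcal T$,
$$\Pr\big(f(B,UX)\in\mathcal T\big)-\Pr\big(f(B,UX')\in\mathcal T\big)\to0.$$

### 4.2 Proofs of the converse results

Assume that $\Lambda$ is bounded below, so that $N=O(d^{3/2})$ and $L\to\infty$. Let $\kappa$ satisfy the hypotheses of Lemmas 5 and 6. For a margin decoder, the set $\{J\ge y\}$ has the form $\{x:f(B,Ux)\in\mathcal T\}$, and its $\gamma$-measure is at most $e^{-y}$. Apply Lemmas 1a), 6 and 5 in turn, with $\omega=c\kappa L/2$ and $y=\log K-\omega$. Since $f$ is arbitrary, we obtain
$$1-P_e^{\rm mar}\le\Pr\big(\imath_0-\mathcal I_0>\log K-\mathcal I+c\kappa L/2\big)+o(1).\tag{8}$$

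*Proof of Theorem 2c).* By (3), we can let $\kappa\to0$ so slowly that $\max(g,0)=o(\kappa)$, $\kappa L\to\infty$ and $\imath_0-\mathcal I_0=o_p(\kappa L)$. The right side of (8) then tends to zero. If the second assertion failed for some $\varepsilon$, a diagonal sequence would contradict the first. ∎

*Proof of Theorem 1b).* Let $g\downarrow0$ so slowly that $gL\to\infty$ and $\imath-\mathcal I=o_p(gL)$. Take $K=\lfloor e^{\mathcal I-gL}\rfloor$, which tends to infinity by Lemma 2a). Now apply (2) and Theorem 2c). ∎

*Proof of Theorem 1c).* Here $\lambda\to0$, so (8) holds with $\kappa=\kappa_0$. Suppose the supremum tends to zero along a subsequence. By (4), along a further subsequence, $(\imath-\mathcal I)/\sqrt n$ and $(\imath_0-\mathcal I_0)/\sqrt n$ converge in law to variables $T$ and $T_0$ of mean zero. We may also assume that $c\kappa_0L/(2\sqrt n)\to a>0$.

Take $K=\lfloor e^{\mathcal I+x\sqrt n}\rfloor$. For all but countably many $x$, (2) and (8) give
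$$\Pr(T>x)=\lim(1-P_e^{\rm ML})=\lim(1-P_e^{\rm mar})\le\Pr(T_0>x+a).$$
Hence $\mathbb ET\le\mathbb ET_0-a$, a contradiction. ∎

## 5 Concluding remarks

Ignoring the dependence between random hyperplane decisions is asymptotically harmless exactly when $\max(N,d)\gg\min(N,d)^{3/2}$. Otherwise, no choice of margin score recovers the performance of ML. An optimal decoder must then use further information, such as the angles between the hyperplanes.

These results are asymptotic, and the gap occurs at values of $K$ that grow with $N$. They do not contradict the experiments of [1] at $K=32$, but they limit how far those experiments extrapolate. We have not determined the leading constant of the loss as a function of $\rho$ and $N/d$.

## References

[1] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334, 2026.

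[2] E. Allwein, R. Schapire and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *J. Mach. Learn. Res.* 1, 2000.

[3] G. Kumoi. When is product decoding of ECOC MAP-consistent? Pair structure and the n-vs-rest codes. arXiv:2611.33044, 2026.

[4] G. Kumoi, H. Yagi, M. Kobayashi and S. Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.

[5] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch and A. Martinez. Information-theoretic foundations of mismatched decoding. arXiv:2003.11694, 2020.

[6] J. Scarlett, A. Martinez and A. Guillén i Fàbregas. Mismatched decoding: error exponents, second-order rates and saddlepoint approximations. arXiv:1303.6166, 2013.

[7] W. Huleihel, S. Salamatian, N. Merhav and M. Médard. Gaussian intersymbol interference channels with mismatch. arXiv:1706.05883, 2017.

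[8] Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2010.

[9] E. Asadi Kangarshahi and A. Guillén i Fàbregas. A single-letter upper bound to the mismatch capacity. *IEEE Trans. Inform. Theory* 67, 2021.

[10] A. Somekh-Baruch. A single-letter upper bound on the mismatch capacity via multicast transmission. arXiv:2007.14322, 2020.

[11] J. Barbier, T. Hou, M. Mondelli and M. Sáenz. The price of ignorance: how much does it cost to forget noise structure in low-rank matrix estimation? arXiv:2205.10009, 2022.

[12] F. Vallet. The Hebb rule for learning linearly separable Boolean functions: learning and generalization. *Europhys. Lett.* 8, 1989.

[13] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

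[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## Appendix A: Theoretical results

### A.1 Proof of Lemma 6

Fix an integer $k$. Implied constants in Steps 1–4 may depend on $k$. Let $Z_1,\dots,Z_{2k}$ be fresh standard Gaussian vectors, and let $\mathbf X$ have columns $X_j=rY+bZ_j$. Let $\ell\in\{0,1\}^{2k}$ indicate the last $k$ indices.

Since $v\to0$ uniformly, we may define $\nu=(b-\sqrt{b^2-kv})/k$. It satisfies
$$v+k\nu^2=2b\nu,\qquad\nu=O(\kappa^2\lambda).\tag{9}$$
Put
$$w=\kappa h-\delta Y-\nu\sum_{j>k}Z_j,\qquad\mathbf X'=\mathbf X+w\ell^\top.$$
Given $(\mathcal F,Y)$, each of the first $k$ columns of $\mathbf X'$ has the law of $X$. By (9), each of the last $k$ has the law of $X'$. We will prove that
$$d_{\rm TV}\big(\operatorname{law}(B,U\mathbf X),\ \operatorname{law}(B,U\mathbf X')\big)\to0.\tag{10}$$

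This implies the lemma. Consider the Kolmogorov distance between the empirical distributions of the first $k$ and the last $k$ scores. For $\mathbf X$ the scores are conditionally i.i.d., so its expectation is at most $C/\sqrt k$ by the Dvoretzky–Kiefer–Wolfowitz inequality. By (10), its expectation for $\mathbf X'$ is at most $C/\sqrt k+o(1)$. This bounds the difference in the lemma, even for a random half-line. Finally, let $k\to\infty$.

**Step 1: removing small overlaps.** Let $\mathbf Z$ have columns $Z_j^\perp$, and let $\mathbf Z^\circ$ be its projection orthogonal to $h^\perp$. Set $\eta=\mathbf Z^\top h^\perp=O_p(\sqrt L)$ and
$$h^\circ=(0,\ h^\perp-\mathbf Z^\circ\eta/d).$$
Since $\mathbf Z^\top\mathbf Z^\circ/d=I_{2k}+O_p(d^{-1/2})$, Lemma 4 gives
$$|h-h^\circ|=O_p(\sqrt{L/d}),\qquad\langle Z_j,h^\circ\rangle=O_p(\sqrt{L/d}).\tag{11}$$

Define $w^\circ$ and $\mathbf X^\circ$ by replacing $\kappa h$ with $\kappa h^\circ$ in $w$, keeping $\nu$ unchanged. Given $(\mathcal F,Y,\eta)$, both $\mathbf X'$ and $\mathbf X^\circ$ are Gaussian, and they compare as follows.

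- Along $e_1$, their means differ by $\kappa h^\parallel\ell$.
- Along $h^\perp$, they agree.
- In the other $d-2$ directions, they have i.i.d. centered rows. The two covariances tend to $b^2I_{2k}$ and differ by $O_p(\kappa\sqrt L/d)$.

Their conditional total variation distance is therefore $O_p(\kappa\sqrt{L/d})$, which is $o_p(1)$ because $L/d\le\lambda$. It suffices to prove (10) for $\mathbf X^\circ$.

**Step 2: matching inner products.** Let $\mathcal G$ be generated by $Y,Z_1,\dots,Z_{2k},\widetilde A,t$. Both $\mathbf X$ and $\mathbf X^\circ$ are $\mathcal G$-measurable. Given $\mathcal G$, the matrix $A$ has mean $\bar A=[\,t/\sqrt d,\ H/\sqrt2\,]$, and its last $d-1$ columns have independent Gaussian entries of variance $1/(2d)$.

Write $[p,q]=\mathbb E[p^\top q\mid\mathcal G]$. For $p\in\{t,B\}$, elementary Gaussian moment bounds give
$$AY=(1+O_p(d^{-1/2}))\,t,\qquad[p,AZ_j]=O_p(N/\sqrt n),$$
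$$[AZ_j,AZ_l]=N\mathbf 1\{j=l\}+O_p(N/\sqrt n).$$
Note that $\lambda N/\sqrt n\le\sqrt{\lambda N}$. We claim that, with errors $O_p(\sqrt{\lambda N})$,
$$[p,Ah^\circ]\approx\tfrac12\mu\lambda\,p^\top t,\qquad[AZ_j,Ah^\circ]\approx0,\qquad[Ah^\circ,Ah^\circ]\approx N(v+\delta^2)/\kappa^2.\tag{12}$$

The first relation follows from Lemma 4, (11) and $|H^\top p|=O_p(\sqrt N)$. For the second, expand
$$[AZ_j,Ah^\circ]=\frac{Z_j^\parallel}{\sqrt d}[t,Ah^\circ]+\alpha\langle Z_j,h^\circ\rangle+\tfrac12(Z_j^\perp)^\top(H^\top H-\alpha I_{d-1})(h^\circ)^\perp.$$
The first term is $O_p((\lambda N+\sqrt{\lambda N})/\sqrt d)$. The second is $O_p(\alpha\sqrt\lambda)$, and $\alpha=o(\sqrt N)$. In the last term, $\|H^\top H-\alpha I_{d-1}\|_{\rm op}=O_p(\sqrt{1+\alpha})$. By (11) and the independence of $Z_j$ from $(H,h)$, that term is $O_p(\sqrt{(1+\alpha)L})=O_p(\sqrt{\lambda N})$.

For the third relation, $[Ah^\circ,Ah^\circ]=\frac12(|\widetilde Ah^\circ|^2+\alpha|h^\circ|^2)$. Replacing $h^\circ$ by $h$ changes this by $O_p((1+\alpha)L/\sqrt d)=O_p(\lambda N/\sqrt d)$. This proves (12).

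Since $\delta,\nu=O(\kappa\lambda)$, it follows that, with errors $O_p(\kappa\sqrt{\lambda N})=o_p(\sqrt N)$,
$$[p,Aw^\circ]\approx0,\qquad[AX_j,Aw^\circ]\approx-b\nu N\ell_j,\qquad[Aw^\circ,Aw^\circ]\approx(v+k\nu^2)N.$$
By (9), the conditional expected Gram matrices of $(t,B,A\mathbf X)$ and $(t,B,A\mathbf X^\circ)$ differ by $o_p(\sqrt N)$.

**Step 3: extracting independent Gaussian noise.** Let $\mathcal O$ be the group of orthogonal maps of $\mathbb R^N$ fixing $t$ and $B$. Let $\zeta,\xi$ be fresh $N\times2k$ standard Gaussian matrices. Given $Y$, $t$ and the $Z_j$, the law of $\Omega=(A,A^*,\zeta)$ is invariant under left multiplication by $\mathcal O$. This action leaves $h$, $\mathbf X$ and $\mathbf X^\circ$ unchanged.

Call a vector $x(\Omega)\in\mathbb R^N$ equivariant if $x(O\Omega)=Ox(\Omega)$ for all $O\in\mathcal O$. Its component orthogonal to $t$ and $B$ is spherically distributed in that subspace. Since $\|t\|_\infty=O_p(\sqrt{\log N})$,
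$$x\text{ equivariant and }|x|=O_p(1)\ \Longrightarrow\ \|x\|_\infty=O_p\big(\sqrt{\log N/N}\big).\tag{13}$$

Let $\mathbf V$ be either $\mathbf X$ or $\mathbf X^\circ$. Given $\mathcal G$, the rows $z_i$ of $A\mathbf V$ are independent Gaussians. Their mean matrix and common covariance are
$$M=\bar A\mathbf V,\qquad\Sigma=(\mathbf V^\perp)^\top\mathbf V^\perp/(2d)=\tfrac12b^2I_{2k}+o_p(1).$$
By (13), the entries of $M$ are uniformly $O_p(\sqrt{\log N})$.

Regard the first row $\mathbf V^\parallel$ as a vector; its norm is $O_p(\sqrt d)$. The projection of $a_i^\perp$ on the column space of $\mathbf V^\perp$ has squared norm $q_i(z_i)/d$, where
$$q_i(z)=\big|(2\Sigma)^{-1/2}(z-t_i\mathbf V^\parallel/\sqrt d)\big|^2.$$
Put $R_i=|a_i|^2-q_i(z_i)/d$. Given $\mathcal G$, the vector $R$ is independent of the $z_i$, because orthogonal projections of an isotropic Gaussian are independent. With probability tending to one, all $R_i$ lie in $[1/2,2]$.

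Row $i$ of $U\mathbf V$ equals $R_i^{-1/2}\phi_i(z_i)$, where $\phi_i(z)=z\,(1+q_i(z)/(dR_i))^{-1/2}$. On the ball $|z|\le\log N$, this map is within $O(\log^3N/d)$ of the identity in $C^1$ norm. There it is injective, and it changes the conditional density of $z_i$ by a factor $1+O(\log^4N/d)$. The mass outside the ball is at most $e^{-c\log^2N}$.

Summing squared Hellinger distances over the independent rows gives $O(N\log^8N/d^2)+o(1)=o(1)$. We may therefore drop the maps $\phi_i$. Thus $(B,U\mathbf V)$ is within $o(1)$ in total variation of
$$\Big(B,\ \operatorname{diag}(R)^{-1/2}\big(\Xi+\tfrac b2\xi\big)\Big),\qquad\Xi=M+\zeta\big(\Sigma-\tfrac14b^2I_{2k}\big)_+^{1/2}.\tag{14}$$

From now on, unmarked symbols refer to $\mathbf X$, and symbols marked $\circ$ refer to $\mathbf X^\circ$. We use the same $\zeta$ for both. By Step 2, the Gram matrices of $(t,B,\Xi)$ and $(t,B,\Xi^\circ)$ have conditional means differing by $o_p(\sqrt N)$. The conditional standard deviation of their difference is
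$$O_p\big(\|M-M^\circ\|_{\rm F}+\sqrt N\,\|\Sigma-\Sigma^\circ\|_{\rm op}\big)=o_p(\sqrt N),$$
since $\|M-M^\circ\|_{\rm F}^2\le k[Aw^\circ,Aw^\circ]=o_p(N)$. So the Gram matrices themselves differ by $o_p(\sqrt N)$. After division by $N$, they converge to a positive definite matrix: the $(t,B)$ block has off-diagonal entry $\sqrt{2/\pi}<1$, and its Schur complement is $\frac34b^2I_{2k}$.

**Step 4: a measure-preserving rotation.** Apply Gram–Schmidt to $(t,B,\Xi)$ and to $(t,B,\Xi^\circ)$. Cholesky factorization is locally Lipschitz, so the triangular factors differ by $o_p(1)$. The orthonormal frames share their first two vectors. Map the second frame to the first, one vector at a time, by at most $2k$ Householder reflections. Their product $O_*\in\mathcal O$ satisfies
$$\|O_*\Xi^\circ-\Xi\|_{\rm F}=o_p(1),\qquad O_*(O\Omega)=O\,O_*(\Omega)\,O^\top.$$

The configuration $\Omega_*=O_*(\Omega)\Omega$ has the same law as $\Omega$. To see this, replace $\Omega$ by $O\Omega$, with $O$ independent and Haar distributed on $\mathcal O$. Then $\Omega_*$ becomes $O\,O_*(\Omega)\Omega$, and $O\,O_*(\Omega)$ is again Haar distributed given $\Omega$.

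A reflection $I_N-2ee^\top$ changes $|a_i|^2$ by $4e_i^2\,e^\top AA^\top e-4e_i(AA^\top e)_i$. The vector of these changes has norm at most $8\|e\|_\infty\|A\|_{\rm op}^2$. Each of our reflection vectors is equivariant, so by (13) this norm is $O_p((1+\alpha)\sqrt{\log N/N})$. Also, $R$ and $R^\circ$ each differ from $(|a_i|^2)_i$ by $O_p(\sqrt N\log N/d)$ in norm. Since $d\gtrsim N^{2/3}$, we obtain
$$|R^\circ(\Omega_*)-R(\Omega)|=O_p(N^{-1/6}\log N),\qquad\|\Xi^\circ(\Omega_*)-\Xi(\Omega)\|_{\rm F}=o_p(1).$$

The entries of $\Xi$ are uniformly $O_p(\sqrt{\log N})$ by (13). Evaluate (14) at $\Omega$ for $\mathbf X$, and at $\Omega_*$ for $\mathbf X^\circ$. Given everything except $\xi$, the two versions have the same $B$, and their Gaussian parts have relative entropy $o_p(1)$. This proves (10). ∎

### A.2 Proof of Proposition 1

With $m_i$ and $F$ as in Lemma 3, consider the statistic $T=\sum_{i\ne j}m_im_j\,u_i^\top u_j$, a function of $(X,U,B)$.

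If $B$ is drawn from $\widetilde P_X$, then given $(X,U)$ the $m_i$ are independent and centered, with variance at most one. Hence $\mathbb ET^2\le2N^2/d$.

In the true model, given $(X,Z)$, the vectors $m_iu_i$ are i.i.d. Their mean $\bar m$ satisfies $\langle\bar m,Z\rangle\to F$ in probability, so $|\bar m|^2\ge(F^2+o_p(1))/d$. Their second-moment matrix has trace $O_p(1)$ and, by Cauchy–Schwarz, operator norm $O_p(1/d)$. Thus $T$ has conditional mean $N(N-1)|\bar m|^2$ and conditional variance $O_p(N^3|\bar m|^2/d+N^2/d)$.

When $d=o(N^2)$, the event $T\ge F^2N^2/(2d)$ therefore has probability tending to one in the true model, and to zero in the product model. The law of $(X,U)$ is the same in both, so $\mathbb E\,d_{\rm TV}(P_X,\widetilde P_X)\to1$. ∎
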